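# Projection Robust Wasserstein Distance and Pinsker's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Fan, Ho, Cuturi and Jordan showed that two Riemannian gradient methods, RGAS and RAGAS, find an $\epsilon$-approximate stationary pair for the projection robust Wasserstein distance in $\widetilde O(n^2d\epsilon^{-4}+n^2\epsilon^{-12})$ arithmetic operations. We give a short, self-contained proof for the same algorithms, parameters and optimality condition. It has two lemmas, both consequences of Pinsker's inequality. It never differentiates the regularized objective, treats the two algorithms at once, and yields the smaller bound $\widetilde O(n^2d\epsilon^{-3}+n^2\epsilon^{-7})$. As in the original theorem, one parameter of the algorithms is a Hoffman constant. We show by an example that no proof can drop this requirement, and we prove a substitute guarantee that holds without it.

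## 1 Introduction

Optimal transport (OT) is a standard way to compare probability measures in machine learning [Peyré and Cuturi, 2019], but Wasserstein distances are hard to estimate from high-dimensional samples. Paty and Cuturi [2019] and Niles-Weed and Rigollet [2022] therefore compare two measures along the $k$-dimensional subspace that separates them most. The result is the *projection robust Wasserstein* (PRW) distance. Computing it is a nonconvex, nonsmooth problem on the Stiefel manifold.

**The complexity of RGAS and RAGAS.** Lin et al. [2020] smooth this problem with an entropic penalty and run Riemannian gradient ascent, either plain (RGAS) or adaptive (RAGAS), with Sinkhorn's iteration as the inner solver. Consider measures with $n$ atoms in $\mathbb R^d$ and cost matrix $C$, and put $\rho=\|C\|_\infty/\epsilon$. Their main result (Theorem 3.9 of the arXiv version, whose numbering we use) is that for $k=\widetilde O(1)$ both methods reach an $\epsilon$-approximate pair in
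$$
\widetilde O\big((n^2d\rho^2+n^2\rho^6+n^2\rho^{10})(1+\rho)^2\big) \tag{1.1}
$$
arithmetic operations. The algorithms take as a parameter a Hoffman constant $\bar\theta$ of the OT problems they meet, and (1.1) treats it as a constant.

Their proof first shows that the regularized objective is differentiable and that its optimal plan and gradient are Lipschitz. It then analyzes each algorithm as an inexact gradient method. Finally it bounds the inner loop through primal and dual objective gaps, using published estimates for Sinkhorn's iteration and for rounding.

**Later work.** Huang et al. [2021] and Jiang and Liu [2022] designed other algorithms for the PRW distance that need $O(\epsilon^{-3})$ iterations. The method of Huang et al. also has arithmetic complexity of that order in $\epsilon$. Xu et al. [2024] obtained the same iteration count for general nonconvex-linear problems on manifolds. These results concern different iterations and different stationarity measures (see Section 4). We know of no proof of (1.1) for RGAS and RAGAS besides the original one.

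**Contribution:**

1. We prove (1.1), in the stronger form $\widetilde O(n^2d\rho^3+n^2\rho^7)$, from two short lemmas (Theorem 3.4). The regularity theory of the regularized problem is replaced by the identity (2.6). RGAS and RAGAS turn out to be two cases of one update, (3.1).
2. We show that the theorem is false if $\bar\theta$ is not required to be a Hoffman constant (Proposition 4.1). With no such requirement, and still within the budget (1.1), both algorithms get within distance $\epsilon/(20\|C\|_\infty)$ of an $\epsilon$-approximate pair (Theorem 4.2).

The tools are known. The first step of Lemma 3.1 is the smoothing principle of Nesterov [2005]. In Lemma 3.2, the recursion is that of Dvurechensky et al. [2018], its formulation in relative entropy is that of Ghosal and Nutz [2022], and the rounding argument is a special case of one by Altschuler et al. [2017]. Huang et al. [2021] also bound their objective directly by $\|C\|_\infty$. We prove all of these estimates below.

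**Organization.** Section 2 states the problem and the algorithms. Section 3 proves the main theorem. Section 4, which that proof does not use, examines the Hoffman constant.

**Notation.** For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the product $\circ$ and the logarithm are entrywise. For probability vectors or matrices, $\mathrm{KL}(A\|B)=\langle A,\log A-\log B\rangle$. *Pinsker's inequality* states that
$$
\mathrm{KL}(A\|B)\ge\tfrac12\|A-B\|_1^2 .
$$
The symbol $\widetilde O$ hides logarithmic factors. Evaluating an elementary function counts as one operation.

## 2 Projection Robust Wasserstein Distance

### 2.1 The max-min model

Let $\mu=\sum_i r_i\delta_{x_i}$ and $\nu=\sum_j c_j\delta_{y_j}$ be probability measures on $\mathbb R^d$ with at most $n$ atoms each, where $n\ge2$. We discard atoms of weight zero; no argument below needs square matrices. Let $\Pi$ be the set of *plans*, the nonnegative matrices with row sums $r$ and column sums $c$. Let $\mathrm{St}=\{U\in\mathbb R^{d\times k}:U^\top U=I_k\}$. With $z_{ij}=x_i-y_j$, put
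$$
K=\|C\|_\infty=\max_{i,j}\|z_{ij}\|^2,\qquad M(U)_{ij}=\|U^\top z_{ij}\|^2,\qquad V_X=\sum_{i,j}X_{ij}z_{ij}z_{ij}^\top .
$$
The squared PRW distance is the maximum over $\mathrm{St}$ of
$$
f(U)=\min_{\pi\in\Pi}\langle M(U),\pi\rangle .
$$

For $U,U'\in\mathrm{St}$, $\pi\in\Pi$ and any matrix $X$, we have
$$
0\le M(U)_{ij}\le K,\qquad \|V_XU\|_F\le K\|X\|_1, \tag{2.1}
$$
$$
\|M(U')-M(U)\|_\infty\le 2K\|U'-U\|_F, \tag{2.2}
$$
$$
\langle M(U')-M(U),\pi\rangle\ge\langle 2V_\pi U,\,U'-U\rangle . \tag{2.3}
$$
Here (2.1) follows from $\|U^\top z\|\le\|z\|$, and (2.2) follows by factoring a difference of squares. Inequality (2.3) is the convexity of $U\mapsto\|U^\top z\|^2$.

### 2.2 Entropic regularization

Let $H(\pi)=-\langle\pi,\log\pi\rangle$, which lies in $[0,2\log n]$. (Lin et al. add the constant $1$, which affects nothing.) For $\eta>0$ put
$$
f_\eta(U)=\min_{\pi\in\Pi}\{\langle M(U),\pi\rangle-\eta H(\pi)\},
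$$
and let $\pi^\star=\pi^\star(U)$ be the minimizer. Comparing it with an optimal plan for $f(U)$ gives
$$
\langle M(U),\pi^\star\rangle-f(U)\le2\eta\log n . \tag{2.4}
$$

The entries of $\pi^\star$ are positive, because $s\log s$ has slope $-\infty$ at $0$ and $rc^\top$ is a positive plan. The Lagrange conditions then give vectors $u^\star,v^\star$ with
$$
\pi^\star_{ij}=\exp\big(u^\star_i+v^\star_j-M(U)_{ij}/\eta\big). \tag{2.5}
$$
It follows that
$$
\langle M(U),\pi\rangle-\eta H(\pi)=f_\eta(U)+\eta\,\mathrm{KL}(\pi\|\pi^\star)\qquad\text{for all }\pi\in\Pi . \tag{2.6}
$$
Indeed, by (2.5) the left side minus $\eta\,\mathrm{KL}(\pi\|\pi^\star)$ equals $\eta\langle u^\star,r\rangle+\eta\langle v^\star,c\rangle$. This does not depend on $\pi$, and at $\pi=\pi^\star$ it is $f_\eta(U)$.

### 2.3 Optimality condition

Let $P_U$ be the orthogonal projection onto the tangent space of $\mathrm{St}$ at $U$, namely $P_U(X)=X-U(X^\top U+U^\top X)/2$. The function $f$ is a minimum of finitely many quadratics, one for each vertex of $\Pi$. Its Riemannian subdifferential is therefore
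$$
\operatorname{subdiff}f(U)=\{P_U(2V_\pi U):\ \pi\in\Pi,\ \langle M(U),\pi\rangle=f(U)\}.
$$

**Definition 2.1** [Lin et al., 2020, Definition 2.7]. A pair $(U,\pi)\in\mathrm{St}\times\Pi$ is an *$\epsilon$-approximate pair* if
$$
\operatorname{dist}(0,\operatorname{subdiff}f(U))\le\epsilon\qquad\text{and}\qquad\langle M(U),\pi\rangle\le f(U)+\epsilon .
$$

By (2.1), every pair qualifies when $\epsilon\ge2K$. We assume from now on that $0<\epsilon\le2K$, so that $\rho=K/\epsilon\ge1/2$.

### 2.4 The algorithms

The algorithms are built from three components.

*A retraction.* This maps a tangent vector $Z$ at $U$ to a point $\mathrm{Retr}_U(Z)\in\mathrm{St}$. It comes with constants $L_1,L_2$ such that, for all $U$ and $Z$,
$$
\|\mathrm{Retr}_U(Z)-U\|_F\le L_1\|Z\|_F,\qquad\|\mathrm{Retr}_U(Z)-U-Z\|_F\le L_2\|Z\|_F^2 \tag{2.7}
$$
[Boumal et al., 2019]. The usual choices (exponential, polar, QR and Cayley) cost $O(dk^2)$ operations.

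*A Hoffman constant.* Call $\bar\theta>0$ a *Hoffman constant at $U$* if some optimal plan $\pi^\circ$ for $f(U)$ satisfies
$$
K\|\pi^\star(U)-\pi^\circ\|_1\le\bar\theta\,\big(\langle M(U),\pi^\star(U)\rangle-f(U)\big). \tag{2.8}
$$
The parameter $\bar\theta$ of the algorithms is a Hoffman constant at their iterates. This is how Lin et al. introduce it, in the proof of their Theorem 3.7, by appeal to Hoffman [1952].

*The inner solver* $\mathrm{regOT}(U,\eta,\widehat\epsilon)$. Start from the matrix $B_0$ with entries $e^{-M(U)_{ij}/\eta}$. Form $B_1,B_2,\dots$ by alternately rescaling the rows to have sums $r$ and the columns to have sums $c$ [Cuturi, 2013]. Then round the last matrix to a plan [Altschuler et al., 2017]:

- scale each row whose sum exceeds $r_i$ down to sum $r_i$, and then do the same for the columns;
- add $ab^\top/\|a\|_1$, where $a,b\ge0$ are the remaining row and column deficits (add nothing if they vanish).

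The output $\pi$ is required to satisfy $\|\pi-\pi^\star(U)\|_1\le\widehat\epsilon$. Lemma 3.2 says how many rescalings ensure this.

Set
$$
\eta=\frac{\epsilon}{40\max\{1,\bar\theta\}\log n},\qquad R=\frac K\eta,\qquad\Lambda=(L_1^2+2L_2)K+\frac{2L_1^2K^2}{\eta}.
$$
In this notation, Algorithms 1 and 2 of Lin et al. read as follows. Both start from any $U_0\in\mathrm{St}$, and iteration $t=0,1,\dots$ computes
$$
\pi_{t+1}=\mathrm{regOT}(U_t,\eta,\widehat\epsilon),\qquad G_{t+1}=P_{U_t}(2V_{\pi_{t+1}}U_t),\qquad U_{t+1}=\mathrm{Retr}_{U_t}(\gamma\xi_{t+1}).
$$

> **Algorithm 1 (RGAS).** Use $\widehat\epsilon=\epsilon/(10K)$, $\gamma=1/(8\Lambda)$ and $\xi_{t+1}=G_{t+1}$.

> **Algorithm 2 (RAGAS).** Fix $\alpha,\beta\in(0,1)$. Use $\widehat\epsilon=\epsilon\sqrt\alpha/(20K)$ and $\gamma=\alpha K/(16\Lambda)$. Start with $p_0=0$, $q_0=0$, and all entries of $\widehat p_0\in\mathbb R^d$ and $\widehat q_0\in\mathbb R^k$ equal to $\alpha K^2$. Update
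> $$p_{t+1}=\beta p_t+(1-\beta)\operatorname{diag}(G_{t+1}G_{t+1}^\top)/k,\qquad\widehat p_{t+1}=\max\{\widehat p_t,p_{t+1}\},$$
> $$q_{t+1}=\beta q_t+(1-\beta)\operatorname{diag}(G_{t+1}^\top G_{t+1})/d,\qquad\widehat q_{t+1}=\max\{\widehat q_t,q_{t+1}\},$$
> $$\xi_{t+1}=P_{U_t}\big(\operatorname{Diag}(\widehat p_{t+1})^{-1/4}\,G_{t+1}\operatorname{Diag}(\widehat q_{t+1})^{-1/4}\big).$$

The original pseudocode has no stopping rule. We return $(U_t,\pi_{t+1})$ at the first $t$ with $\|G_{t+1}\|_F\le\epsilon/2$.

## 3 Riemannian (Adaptive) Gradient meets Pinsker's Inequality

Put $\kappa=1$ for RGAS and $\kappa=\sqrt\alpha/2$ for RAGAS. At every iteration of either algorithm there is a matrix $W$ such that
$$
\gamma\xi_{t+1}=P_{U_t}(W\circ G_{t+1}),\qquad\frac{\kappa^2}{8\Lambda}\le W_{ab}\le\frac{\kappa}{8\Lambda},\qquad\widehat\epsilon=\frac{\kappa\epsilon}{10K}. \tag{3.1}
$$
For RGAS, take $W_{ab}=\gamma$. For RAGAS, take $W_{ab}=\gamma(\widehat p_{t+1,a}\,\widehat q_{t+1,b})^{-1/4}$. Since (2.1) gives $\|G_{t+1}\|_F\le2K$ for all $t$, the entries of $\widehat p_{t+1}$ and $\widehat q_{t+1}$ lie in $[\alpha K^2,4K^2]$. Hence $\alpha/(32\Lambda)\le W_{ab}\le\sqrt\alpha/(16\Lambda)$, which is (3.1). From here on we need not distinguish the algorithms.

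### 3.1 Technical lemmas

The first lemma controls one outer step.

**Lemma 3.1.** *For $U\in\mathrm{St}$ and every tangent vector $Z$ at $U$,*
$$
f_\eta(\mathrm{Retr}_U(Z))-f_\eta(U)\ge\langle2V_{\pi^\star(U)}U,Z\rangle-\Lambda\|Z\|_F^2 .
$$

*Proof.* Let $U'=\mathrm{Retr}_U(Z)$, $E=M(U')-M(U)$ and $\pi^\star=\pi^\star(U)$. Add $\langle E,\pi\rangle$ to both sides of (2.6) and minimize over $\pi$. Pinsker's inequality, with $s=\|\pi-\pi^\star\|_1$, gives
$$
\begin{aligned}
f_\eta(U')-f_\eta(U)&=\min_{\pi\in\Pi}\{\langle E,\pi\rangle+\eta\,\mathrm{KL}(\pi\|\pi^\star)\}\\
&\ge\langle E,\pi^\star\rangle+\min_{s\ge0}\Big\{\frac{\eta s^2}2-\|E\|_\infty s\Big\}
=\langle E,\pi^\star\rangle-\frac{\|E\|_\infty^2}{2\eta}.
\end{aligned}
$$
By (2.3), (2.1) and (2.7), $\langle E,\pi^\star\rangle\ge\langle2V_{\pi^\star}U,Z\rangle-2KL_2\|Z\|_F^2$. By (2.2) and (2.7), $\|E\|_\infty\le2KL_1\|Z\|_F$. Finally, $2KL_2+2K^2L_1^2/\eta\le\Lambda$. $\square$

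The second lemma controls the inner loop.

**Lemma 3.2.** *For $\ell\ge1$, rounding $B_{\ell+2}$ gives a plan $\pi$ with $\|\pi-\pi^\star(U)\|_1\le4R/\sqrt\ell$.*

*Proof.* Write $M=M(U)$ and $D_m=\mathrm{KL}(\pi^\star\|B_m)$. Fix $m\ge2$. By symmetry, suppose that step $m$ rescaled the columns. Then $B_m$ has column sums $c$, some row sums $s$, and entries of the form $\exp(u_i+v_j-M_{ij}/\eta)$.

The vector $u$ was set by the preceding row step, so $e^{u_i}=r_i/\sum_je^{v'_j-M_{ij}/\eta}$ for some $v'$. As $0\le M_{ij}/\eta\le R$, the numbers $u_i-\log r_i$ lie in an interval of length $R$. The same holds for $u^\star$, because $\pi^\star$ has row sums $r$. So the entries of $u^\star-u$ are within $R$ of a common value. Since the entries of $r-s$ sum to zero,
$$
D_m\le D_m+\mathrm{KL}(B_m\|\pi^\star)=\langle\pi^\star-B_m,\log\pi^\star-\log B_m\rangle=\langle r-s,u^\star-u\rangle\le R\|r-s\|_1 .
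$$
The next step multiplies row $i$ by $r_i/s_i$. By Pinsker's inequality,
$$
D_m-D_{m+1}=\mathrm{KL}(r\|s)\ge\tfrac12\|r-s\|_1^2\ge\frac{D_m^2}{2R^2}.
$$
Thus $D_m$ is nonincreasing, and $1/D_{m+1}-1/D_m\ge1/(2R^2)$ as long as $D_{m+1}>0$. Hence $D_{\ell+2}\le2R^2/\ell$, and Pinsker's inequality gives $\|B_{\ell+2}-\pi^\star\|_1\le2R/\sqrt\ell$.

Now take $m=\ell+2$. Rounding removes mass $\sum_i(s_i-r_i)_+=\frac12\|r-s\|_1$ from the rows, finds no column in excess, and adds the same mass back. So $\|\pi-B_m\|_1\le\|r-s\|_1\le\|\pi^\star-B_m\|_1$, and the triangle inequality finishes the proof. $\square$

### 3.2 Main results

We first count iterations and operations. Constants in $O(\cdot)$ depend only on $L_1$, $L_2$ and $\alpha$. Note that $R=40\max\{1,\bar\theta\}\rho\log n\ge1$.

**Theorem 3.3.** *Whatever the value of $\bar\theta>0$, RGAS and RAGAS stop at an index $t\le80K\Lambda/(\kappa\epsilon)^2=O(R\rho^2)$. The total number of arithmetic operations is*
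$$
O\big(R\rho^2\,(n^2dk+dk^2+n^2R^2\rho^2)\big). \tag{3.2}
$$

*Proof.* Consider an iteration that does not stop. Write $U=U_t$, $G=G_{t+1}$, $Z=\gamma\xi_{t+1}$ and $g=\|G\|_F>\epsilon/2$. Since $G$ is tangent, (3.1) gives
$$
\langle G,Z\rangle=\langle G,W\circ G\rangle\ge\frac{\kappa^2g^2}{8\Lambda},\qquad\|Z\|_F\le\frac{\kappa g}{8\Lambda}. \tag{3.3}
$$
Since $Z$ is tangent, $\langle G,Z\rangle=\langle2V_{\pi_{t+1}}U,Z\rangle$. By (2.1), replacing $\pi_{t+1}$ with $\pi^\star(U)$ changes this by at most $2K\widehat\epsilon\,\|Z\|_F=\kappa\epsilon\|Z\|_F/5$. Lemma 3.1 now gives
$$
f_\eta(U_{t+1})-f_\eta(U_t)\ge\frac{\kappa^2}{8\Lambda}\Big(g^2-\frac{\epsilon g}5-\frac{g^2}8\Big)\ge\frac{\kappa^2\epsilon^2}{80\Lambda}.
$$
All costs lie in $[0,K]$, so any two values of $f_\eta$ on $\mathrm{St}$ differ by at most $K$. This proves the bound on $t$.

In each iteration, forming $M(U)$ and $V_\pi U=\sum_{i,j}\pi_{ij}z_{ij}(z_{ij}^\top U)$ costs $O(n^2dk)$. The projections, weights and retraction cost $O(dk^2)$. By Lemma 3.2, $\lceil16R^2/\widehat\epsilon^{\,2}\rceil+2=O(R^2\rho^2)$ rescalings suffice for regOT. Each of them, like the rounding, costs $O(n^2)$. $\square$

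**Theorem 3.4 (main theorem).** *With $\bar\theta$ as specified in Section 2.4, RGAS and RAGAS return an $\epsilon$-approximate pair. It is enough that (2.8) holds at the returned iterate. If $k=\widetilde O(1)$ and $\bar\theta$ is treated as a constant, as in (1.1), the number of arithmetic operations is*
$$
\widetilde O\Big(\frac{n^2d\|C\|_\infty^3}{\epsilon^3}+\frac{n^2\|C\|_\infty^7}{\epsilon^7}\Big).
$$
*In particular, the bound (1.1) holds.*

*Proof.* The count is (3.2) with $R=\widetilde O(\rho)$. It is within (1.1) because $\rho\le(1+\rho)^2$.

Let $(U,\pi)$ be the returned pair and $\pi^\star=\pi^\star(U)$. Then $K\|\pi-\pi^\star\|_1\le\epsilon/10$, and (2.4) gives
$$
\langle M(U),\pi\rangle-f(U)\le\frac\epsilon{10}+2\eta\log n\le\frac{3\epsilon}{20}. \tag{3.4}
$$
By (2.8) and (2.4), some optimal plan $\pi^\circ$ satisfies $K\|\pi^\star-\pi^\circ\|_1\le2\bar\theta\eta\log n\le\epsilon/20$. By (2.1) and the stopping rule,
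$$
\operatorname{dist}(0,\operatorname{subdiff}f(U))\le\|P_U(2V_{\pi^\circ}U)\|_F\le\frac\epsilon2+2K\|\pi-\pi^\circ\|_1\le\frac\epsilon2+\frac\epsilon5+\frac\epsilon{10}<\epsilon .\qquad\square
$$

**Remark 3.5.** These two theorems also contain Theorems 3.7 and 3.8 of Lin et al., with $\widetilde O(\rho^3)$ iterations in place of $\widetilde O(k\rho^2(1+\rho)^2)$. The exponents improve because two steps of the original proof are gone. There, the range of $f_\eta$ is estimated through its smoothness constant, which costs a factor $\rho$. Also, Sinkhorn's dual gap is converted to a distance between plans by way of the primal gap. That yields a fourth root where Pinsker's inequality yields a square root, and costs a factor $\rho^4$.

## 4 The Role of the Hoffman Constant

Hoffman's theorem provides a constant in (2.8) for each fixed $U$, but this constant can blow up near a point where $f$ is not differentiable. The iterates also depend on $\bar\theta$. The existence of a valid $\bar\theta$ is therefore a real hypothesis, both of the original theorem and of Theorem 3.4. It cannot be removed.

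**Proposition 4.1.** *Let $d=2$ and $k=1$. Let $\mu$ be uniform on $\{\pm e_1\}$ and $\nu$ uniform on $\{\pm e_2\}$. Start from $U_0=(\cos\frac\pi6,\sin\frac\pi6)^\top$ and use any of the four usual retractions. For every $\epsilon$ and every numerical value of $\bar\theta$, all iterates of RGAS and RAGAS, run without stopping, satisfy $\operatorname{dist}(0,\operatorname{subdiff}f(U_t))\ge1$.*

*Proof.* Write $U=(\cos\phi,\sin\phi)^\top$ and $U^\perp=(-\sin\phi,\cos\phi)^\top$. Here $K=2$. The matrix $M(U)$ has diagonal entries $1-\sin2\phi$ and off-diagonal entries $1+\sin2\phi$.

A plan is determined by its diagonal mass $(1+\tau)/2$, where $\tau\in[-1,1]$. Its cost is $1-\tau\sin2\phi$, and the Riemannian gradient of this cost is $-2\tau\cos(2\phi)\,U^\perp$. For $0<\phi\le\pi/6$ the only optimal plan has $\tau=1$, so
$$
\operatorname{dist}(0,\operatorname{subdiff}f(U))=2\cos2\phi\ge1 .
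$$

It remains to show that the iterates stay in this range of angles. All row and column sums of $B_0$ are equal, so regOT is exact after one rescaling. It returns $\tau=\tanh(\sin(2\phi)/\eta)\in(0,2\phi/\eta]$. Thus $G$ is a negative multiple of $U^\perp$ with $\|G\|_F\le4\phi/\eta$.

By (3.3), the step $Z$ has the direction of $G$. Letting $Z\to0$ in (2.7) shows that $L_1\ge1$, so $\Lambda\ge8/\eta$ and $\|Z\|_F\le\phi/16$. The four retractions turn $U$ toward $Z$ by the angle $\|Z\|_F$, $\arctan\|Z\|_F$ or $2\arctan(\|Z\|_F/2)$. The next angle therefore lies in $[15\phi/16,\phi)$. $\square$

Huang et al. [2021, Definition 4.1] ask only that $\pi$ be $\epsilon$-optimal and that $\|P_U(2V_\pi U)\|_F\le\epsilon$. By (3.4) and the stopping rule, our output meets this condition for any value of $\bar\theta$, for instance $\bar\theta=1$. This condition does not imply Definition 2.1, contrary to the remark following their definition: in the example, take $\tau=0$ and $\phi>0$ small.

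Without any Hoffman constant, the output is still close to an $\epsilon$-approximate pair. The proof uses the standard device of a proximal point [Davis and Drusvyatskiy, 2019]; see Xie and Li [2025] for related conversions on manifolds.

**Theorem 4.2.** *Let $k=\widetilde O(1)$. Run RGAS or RAGAS with the number $20\rho$ in place of $\bar\theta$, and do not assume (2.8). The algorithm stops after $\widetilde O(n^2d\rho^4+n^2\rho^{10})$ operations, which is within (1.1). For its output $(U,\pi)$ there is $\bar U\in\mathrm{St}$ with $\|\bar U-U\|_F\le\epsilon/(20K)$ such that $(\bar U,\pi)$ is an $\epsilon$-approximate pair.*

*Proof.* The count is (3.2) with $R=800\rho^2\log n$.

Put $\delta=2\eta\log n=\epsilon^2/(400K)$, $V=V_{\pi^\star(U)}$, $S=U^\top VU\succeq0$ and $G^\star=P_U(2VU)=2VU-2US$. The stopping rule and (2.1) give $\|G^\star\|_F\le\epsilon/2+\epsilon/5$.

If $U+\Delta\in\mathrm{St}$, then $U^\top\Delta+\Delta^\top U=-\Delta^\top\Delta$, so $\langle2US,\Delta\rangle=-\langle S,\Delta^\top\Delta\rangle\le0$. Using the plan $\pi^\star(U)$ at $U+\Delta$, and then (2.4), we get
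$$
f(U+\Delta)\le\langle M(U),\pi^\star(U)\rangle+\langle2VU,\Delta\rangle+\langle V\Delta,\Delta\rangle\le f(U)+\delta+\langle G^\star,\Delta\rangle+K\|\Delta\|_F^2 .
$$
Let $h(U')=\langle G^\star,U'-U\rangle+2K\|U'-U\|_F^2$, and let $\bar U$ maximize $f-h$ on $\mathrm{St}$. Then
$$
f(U)\le f(\bar U)-h(\bar U)\le f(U)+\delta-K\|\bar U-U\|_F^2,
$$
so $\|\bar U-U\|_F\le\sqrt{\delta/K}=\epsilon/(20K)$.

The vector $P_{\bar U}(\nabla h(\bar U))$ lies in the compact convex set $\operatorname{subdiff}f(\bar U)$. Otherwise, separation gives a tangent vector $\xi$ with $\langle2V_{\pi^\circ}\bar U-\nabla h(\bar U),\xi\rangle>0$ for every plan $\pi^\circ$ that is optimal at $\bar U$. Near $\bar U$, $f$ is the minimum over the finitely many vertices of $\Pi$ that are optimal at $\bar U$. So $f-h$ would increase along a curve in $\mathrm{St}$ with velocity $\xi$, a contradiction. Therefore
$$
\operatorname{dist}(0,\operatorname{subdiff}f(\bar U))\le\|G^\star\|_F+4K\|\bar U-U\|_F\le9\epsilon/10 .
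$$

By (2.2), moving from $U$ to $\bar U$ changes each of $f$ and $\langle M(\cdot),\pi\rangle$ by at most $\epsilon/10$. With (3.4), whose proof did not use (2.8), this gives $\langle M(\bar U),\pi\rangle-f(\bar U)\le7\epsilon/20$. $\square$

## 5 Conclusion

The complexity theorem for RGAS and RAGAS follows from one ascent inequality and one estimate for Sinkhorn's iteration, both obtained from Pinsker's inequality. The shorter argument lowers the exponent of $1/\epsilon$ from $12$ to $7$ and uses the Hoffman constant at a single point. That use is unavoidable if the subdifferential must be small at the returned point itself. It is unnecessary if a nearby point will do.

## References

- J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.
- N. Boumal, P.-A. Absil and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA Journal of Numerical Analysis* 39, 2019.
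- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization* 29, 2019.
- P. Dvurechensky, A. Gasnikov and A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*, 2018.
- P. Ghosal and M. Nutz. On the convergence rate of Sinkhorn's algorithm. arXiv:2212.06000, 2022.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 1952.
- M. Huang, S. Ma and L. Lai. A Riemannian block coordinate descent method for computing the projection robust Wasserstein distance. *ICML*, 2021. arXiv:2012.05199.
- B. Jiang and Y.-F. Liu. A Riemannian exponential augmented Lagrangian method for computing the projection robust Wasserstein distance. arXiv:2211.13386, 2022.
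- T. Lin, C. Fan, N. Ho, M. Cuturi and M. I. Jordan. Projection robust Wasserstein distance and Riemannian optimization. *NeurIPS*, 2020. arXiv:2006.07458.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming* 103, 2005.
- J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28, 2022.
- F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.
- G. Peyré and M. Cuturi. Computational optimal transport. *Foundations and Trends in Machine Learning* 11, 2019.
- X. Xie and Q. Li. Proximal gradient descent ascent methods for nonsmooth nonconvex-concave minimax problems on Riemannian manifolds. arXiv:2505.02140, 2025.
- M. Xu, B. Jiang, Y.-F. Liu and A. M.-C. So. A Riemannian alternating descent ascent algorithmic framework for nonconvex-linear minimax problems on Riemannian manifolds. arXiv:2409.19588, 2024.
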